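# Exact approximation thresholds for gap functions with separable twisted bigger conjugate kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elias and Martínez-Legaz associated a gap function with a maximal monotone operator and a twisted bigger conjugate function. We determine how accurately it can be evaluated when the latter is a sum of copies of one kernel $\gamma$ on $\mathbb R^d\times\mathbb R^d$, where $\gamma$ and its conjugate are finite and $\gamma$ is positive away from the origin. An off-centre form of the strong Fitzpatrick inequality yields a convex program that estimates the gap function within any factor above a constant $\nu(\gamma)$, given by a variational formula. Every factor below $\nu(\gamma)$ is NP-hard for monotone affine variational inequalities, and requires exponentially many resolvent evaluations for general operators. We prove that $\nu(\gamma)\ge2$, with equality only for the classical quadratic kernel, up to a linear change of variables preserving the duality product. For the $\ell_p$ kernels, $\nu\sim2p/\log p$ as $p\to\infty$.

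**Keywords:** Strong Fitzpatrick inequality; gap functions; maximal monotone operators; twisted bigger conjugate functions; hardness of approximation

## 1 Introduction

This note finds the exact factor within which the gap functions of Elias and Martínez-Legaz [6] can be evaluated, for a class of separable twisted bigger conjugate (TBC) functions. Given a maximal monotone operator $T$ and a TBC-function $g$, they define
$$G_{T,g}(x):=\frac12\inf_{(y,y^*)\in\operatorname{gph}T}g(y-x,y^*).$$
Their generalized strong Fitzpatrick inequality bounds this function from above by a convex one. It is also asserted in [6, Section 4] that $G_{T,g}$ is itself convex whenever $g$ is. That assertion fails, because $\operatorname{gph}T$ need not be convex: for $T=\partial|\cdot|$ on $\mathbb R$ and $g(x,x^*)=\frac12(x^2+x^{*2})$, one gets $G_{T,g}(x)=\frac14\min\{x^2,1\}$. We therefore ask how closely a convex program, or any efficient method, can estimate $G_{T,g}(x)$ from both sides, and whether a good choice of $g$ helps.

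We treat $g(z_1,\dots,z_n)=\sum_i\gamma(z_i)$. Here $\gamma$ is a fixed TBC-function on $\mathbb R^d\times\mathbb R^d$, finite together with its conjugate and positive away from the origin. The answer is a constant $\nu(\gamma)\in[2,+\infty]$.

- Every factor above $\nu(\gamma)$ is achieved by a convex program. For affine variational inequalities, the corresponding decision problem is solvable in polynomial time if $\gamma$ has polynomial growth and is efficiently computable.
- Every factor below $\nu(\gamma)$ is NP-hard for affine variational inequalities. For general operators it requires exponentially many resolvent evaluations.
- The value $2$ occurs only for the quadratic kernel, up to a linear change of variables preserving the duality product.

Thus, within this class, every other kernel gives a gap function that is strictly harder to approximate than the classical one. We do not treat nonseparable sequences of TBC-functions.

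The strong Fitzpatrick inequality is due to Voisei and Zălinescu [17]. Refinements appear in [4, 3], and the sharp constant for the squared norm is obtained in [5, 18]. These are one-sided estimates. The closest two-sided one is [17, Proposition 2(ii) of the arXiv version], by which a resolvent step gives the distance to the graph within a factor $1+\sqrt2$ in reflexive spaces. In Hilbert spaces Minty's parametrization gives $\sqrt2$, so the upper bound $2$ for the quadratic kernel is not new. Tian and So [16] prove hardness of stationarity tests for nonconvex piecewise affine functions, whereas all our operators are monotone.

The lower bounds use several known ideas. The encoding of two-prover games by polyhedra comes from [2, 7]. Turning the gap of a relaxation into a matching hardness result follows the pattern of [13, 9], and hiding a random direction from an oracle goes back to [12].

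Section 2 collects notation and tools. Section 3 proves the off-centre inequality and studies $\nu(\gamma)$. Section 4 shows that this constant is the exact threshold.

## 2 Preliminaries

Let $X$ be a real reflexive Banach space. For $z=(x,x^*)$ and $w=(y,y^*)$ in $X\times X^*$, put
$$c(z):=\langle x,x^*\rangle,\qquad [z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$
For $g:X\times X^*\to\mathbb R\cup\{+\infty\}$, put
$$g^\dagger(w):=\sup_z\{-[z,w]-g(z)\}=g^*(-y^*,-y).$$
If $g$ is lsc, proper and convex, then $g^{\dagger\dagger}=g$. Such a function is a *TBC-function* if $-c\le g\le g^\dagger$ [15, Definition 19.14].

The Fitzpatrick function of a maximal monotone operator $T$ is
$$F_T(z):=c(z)-\inf_{t\in\operatorname{gph}T}c(t-z).$$
One has $F_T^*(x^*,x)\ge F_T(x,x^*)\ge c(x,x^*)$, and $F_T=c$ exactly on $\operatorname{gph}T$. A *representative* of $T$ is an lsc convex function $h\ge c$ that equals $c$ on $\operatorname{gph}T$. Every representative majorizes $F_T$ [8]. We write
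$$D_g(T):=\inf_{t\in\operatorname{gph}T}g(t).$$
Since $G_{T,g}(x)=\frac12D_g(T(\cdot+x))$, it suffices to study $D_g$.

The next result is stated in [11] with $x^*$ replaced by $-x^*$.

**Theorem 1** [11, Theorem 5] *Every proper convex function on $X\times X^*$ that majorizes $-c$ also majorizes a TBC-function.*

We combine it with the duality argument in the proof of [6, Theorem 5].

**Lemma 2** *Let $\phi$ be lsc, proper and convex, with $\phi^\dagger$ finite and $\phi^\dagger\ge-c$. Then the graph of every maximal monotone operator $T$ contains a point $t$ with $\phi(t)\le-c(t)$.*

**Proof.** Choose a TBC-function $k\le\phi^\dagger$. It is finite, hence continuous, and $F_T+k\ge0$. By Fenchel duality there is $t=(x,x^*)$ with $F_T^*(x^*,x)+k^\dagger(t)\le0$. Since $F_T^*(x^*,x)\ge F_T(t)\ge c(t)$ and $k^\dagger(t)\ge-c(t)$, these three inequalities are equalities. Hence $t\in\operatorname{gph}T$ and $\phi(t)=\phi^{\dagger\dagger}(t)\le k^\dagger(t)=-c(t)$. ■

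A *projection game* consists of a bipartite multigraph without isolated vertices, with edge set $\mathcal E$, a finite label set $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in\mathcal E$. Let $v_1(e)$ and $v_2(e)$ be the left and right endpoints of $e$. A labeling $\varphi$ of the vertices *satisfies* $e$ if $\pi_e(\varphi(v_1(e)))=\varphi(v_2(e))$.

**Theorem 3** [1, 14] *For every $\eta>0$ there is a label set $\Sigma$ for which it is NP-hard to distinguish projection games in which some labeling satisfies all edges from those in which no labeling satisfies more than a fraction $\eta$ of them.*

## 3 A two-sided estimate and its constant

For $\lambda>0$, define
$$g^{(\lambda)}(z):=\sup_w\{-[z,w]-g^\dagger(w)-\lambda c(w)\}.$$
The following inequality estimates $D_g(T)$ by the Fitzpatrick gap at an arbitrary point $z$, instead of at the origin.

**Theorem 4** *Let $X$ be reflexive, $T$ be maximal monotone, and $g$ be lsc, proper and convex with $g^\dagger$ finite. Then*
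$$D_g(T)\le\frac{F_T(z)-c(z)}{\lambda}+g^{(\lambda)}(z)\qquad\text{for all }z\in X\times X^*,\ \lambda>0.\tag{1}$$

**Proof.** Assume $g^{(\lambda)}(z)<+\infty$ and set $\phi(w):=\lambda\big(g(z+w)-g^{(\lambda)}(z)\big)$. Then
$$\phi^\dagger(\lambda w)=\lambda\big(g^\dagger(w)+[z,w]+g^{(\lambda)}(z)\big)\ge-\lambda^2c(w)=-c(\lambda w).$$
Lemma 2, applied to the graph $\operatorname{gph}T-z$, gives $t\in\operatorname{gph}T$ with
$$\lambda\big(g(t)-g^{(\lambda)}(z)\big)\le-c(t-z)\le F_T(z)-c(z).\qquad■$$

If $g$ is also a TBC-function, then $g^{(1)}(0)\le0$. In that case $z=0$, $\lambda=1$ gives, after a translation, the inequality of [6] without its factor $\frac12$.

From now on, $W:=\mathbb R^d\times\mathbb R^d$. A *kernel* is a TBC-function $\gamma$ on $W$ such that $\gamma$ and $\gamma^\dagger$ are finite and $\gamma(z)>0$ for $z\ne0$. We record three consequences.

- We have $0\le\gamma(0)\le\gamma^\dagger(0)=-\inf\gamma\le0$. So $\gamma(0)=\gamma^\dagger(0)=0$, and $\gamma^{(\lambda)}\ge0$.
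- Since $\gamma^\dagger$ is finite, $\gamma$ is superlinear.
- Since $0$ is the only minimizer of $\gamma$, we have $\partial\gamma^\dagger(0)=\{0\}$. Hence $\gamma(z)\le\gamma^\dagger(z)=o(|z|)$ as $z\to0$.

On $W^n=\mathbb R^{dn}\times\mathbb R^{dn}$ we use $g_n(z):=\sum_{i=1}^n\gamma(z_i)$. The functions $g_n^\dagger$ and $g_n^{(\lambda)}$ are the corresponding sums. Moreover, $g_n$ is a nonnegative Tykhonov well-posed TBC-function, so $G_{T,g_n}$ is a gap function by [6, Corollary 14].

All random vectors below take finitely many values. We write $\operatorname{cov}Z:=\mathbb Ec(Z)-c(\mathbb EZ)$.

**Definition 5** A pair $(\lambda,\rho)$ of positive numbers is *admissible* for a kernel $\gamma$ if
$$\gamma^{(\lambda)}(\mathbb EZ)+\frac{\operatorname{cov}Z}{\lambda}\le\rho\,\mathbb E\gamma(Z)\tag{2}$$
for every random vector $Z$ in $W$. We let $\nu(\gamma)$ be the infimum of $\rho$ over admissible pairs, with $\inf\emptyset=+\infty$.

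Let $k(z):=\inf\{\mathbb E(\rho\lambda\gamma-c)(Z):\mathbb EZ=z\}$ be the convex hull of $\rho\lambda\gamma-c$. Then (2) is equivalent to
$$k\ge\lambda\gamma^{(\lambda)}-c.\tag{3}$$

**Corollary 6** *Let $(\lambda,\rho)$ be admissible for a kernel $\gamma$, and let $h$ be a representative of a maximal monotone operator $T$ on $\mathbb R^{dn}$. Then*
$$D_{g_n}(T)\le\frac1\lambda\inf_{z\in W^n}\Big\{h(z)+\sum_{i=1}^nk(z_i)\Big\}\le\rho\,D_{g_n}(T).$$
*The middle term is the value of a convex program.*

**Proof.** The first inequality follows from (1), (3) and $h\ge F_T$. For the second, take $z\in\operatorname{gph}T$ and use $k\le\rho\lambda\gamma-c$. ■

In the rest of this section we use the coordinates $u=\frac12(x+x^*)$ and $v=\frac12(x-x^*)$, in which $c=|u|^2-|v|^2$.

**Example 7** The classical kernel is $\gamma_2:=\frac12|x|^2+\frac12|x^*|^2=|u|^2+|v|^2$. It satisfies $\gamma_2^\dagger=\gamma_2$ and $\gamma_2^{(1/2)}=\frac23|u|^2+2|v|^2$. For $(\lambda,\rho)=(\frac12,2)$ we have $k=2|v|^2$, and (3) holds. Hence $\nu(\gamma_2)\le2$.

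**Theorem 8** *Every kernel satisfies $\nu(\gamma)\ge2$. Equality holds if and only if $\gamma=\gamma_2\circ U$ for a linear automorphism $U$ of $W$ with $c\circ U=c$.*

**Proof.** Let $(\lambda,\rho)$ be admissible. We will use that every level set of the coordinate $v$ is a maximal monotone graph.

*Step 1: $\rho(1-\lambda)\ge1$.* Let $S:=\{s:\gamma^\dagger(s)=-c(s)\}$. By Lemma 2 with $\phi=\gamma^\dagger$, the coordinate $v$ takes every value on $S$. Choose $s\in S\setminus\{0\}$. Then $-c(s)\ge\gamma(s)>0$. For constant $Z=z$, inequality (2) gives
$$-[z,s]-\rho\gamma(z)\le\gamma^\dagger(s)+\lambda c(s).$$
Taking the supremum over $z$, we obtain
$$-\frac{c(s)}\rho\le\rho\gamma^\dagger(s/\rho)\le-(1-\lambda)c(s),$$
which proves the claim.

*Step 2: $\mu:=\rho\lambda\ge1$.* Let $Z$ equal $z$ with probability $\varepsilon$, and $-\varepsilon z/(1-\varepsilon)$ otherwise. Since $\mathbb EZ=0$, (2) gives $\mathbb Ec(Z)\le\mu\mathbb E\gamma(Z)$. Divide by $\varepsilon$ and let $\varepsilon\to0$. As $\gamma$ is $o(|\cdot|)$ at the origin, we get
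$$c\le\mu\gamma.\tag{4}$$
Thus $\psi(x,x^*):=\mu\gamma(x,-x^*)$ is finite and majorizes $-c$. For $t=(x,x^*)$, put $m:=(-x,x^*)/\mu$. Then
$$\psi^\dagger(t)=\mu\gamma^\dagger(m),\qquad -c(t)=\mu^2c(m),\qquad u(m)=-v(t)/\mu.$$
By Lemma 2 with $\phi=\psi^\dagger$ and by (4), for each prescribed value of $u(m)$ there is a point $m$ with
$$c(m)/\mu\le\gamma(m)\le\gamma^\dagger(m)\le\mu c(m).\tag{5}$$
For $m\ne0$ this forces $c(m)>0$ and $\mu\ge1$. Adding the two steps gives $\rho\ge2$.

*Step 3: equality.* Composition with an automorphism preserving $c$ preserves kernels and admissibility. So Example 7 proves sufficiency.

Conversely, suppose $\nu(\gamma)=2$, and take admissible pairs with $\rho\to2$. Steps 1 and 2 force $\lambda\to\frac12$. For each fixed $w$ in the definition of $\gamma^{(\lambda)}$, inequality (2) passes to the limit. Hence $(\frac12,2)$ is admissible.

For this pair, $k$ is the convex hull of $\gamma-c$, and $k\ge0$ by (4). Let $M:=\{\gamma=c\}$. By (5), the coordinate $u$ takes every value on $M$. The function $k$ vanishes on $\operatorname{conv}M$, so (3) gives $c\ge0$ there. In particular, $0$ is the only point of $\operatorname{conv}M$ with $u=0$.

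If $m,m'\in\operatorname{conv}M$ have the same coordinate $u$, choose $m''\in M$ with coordinate $-u$. Then $\frac12(m+m'')=0=\frac12(m'+m'')$, so $m=m'$. Thus $M=\operatorname{conv}M$ is the graph of a linear map $u\mapsto v$. It is a $d$-dimensional subspace on which $c=\gamma$ is positive definite. By Sylvester's law of inertia, we may change variables, preserving $c$, so that $M=\{v=0\}$. The finite convex function $k$ vanishes on $M$, and so depends only on $v$.

Given $v$, choose $s\in S$ with coordinates $(u_0,2v)$, and let $z$ have coordinates $(-u_0/2,v)$. Using (3) with $w=s$,
$$k(z)\ge-\tfrac12[z,s]+\tfrac14c(s)-c(z)=-c\big(z+\tfrac s2\big)+\tfrac12c(s)=2|v|^2+\tfrac12|u_0|^2.$$
Therefore $\gamma\ge c+k\ge|u|^2+|v|^2=\gamma_2$. Consequently $\gamma\le\gamma^\dagger\le\gamma_2^\dagger=\gamma_2$. ■

The next example concerns the kernels of [6, Corollary 6] on $\ell_p^n$.

**Example 9** Let $d=1$ and $\gamma_p:=|x|^p/p+|x^*|^q/q$, where $1<p<\infty$ and $1/p+1/q=1$. Then $\nu(\gamma_p)$ is finite, it exceeds $2$ for $p\ne2$, and
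$$\nu(\gamma_p)=(2+o(1))\frac p{\log p}\qquad\text{as }p\to\infty.$$

Indeed, $\gamma_p^\dagger=\gamma_p$. For $r>1$, the inequality $\gamma_p^{(\lambda)}\le r\gamma_p$ is therefore equivalent to $\gamma_p+\lambda c\ge r\gamma_p(\cdot/r)$. By Young's inequality and its equality case, this means
$$\lambda\le\Lambda(r):=(1-r^{1-p})^{1/p}(1-r^{1-q})^{1/q}.$$
Since $|c|\le\gamma_p$, we have $\operatorname{cov}Z\le2\mathbb E\gamma_p(Z)$. So the pair $(\Lambda(r),\,r+2/\Lambda(r))$ is admissible. The choice $r=p/\log^2p$ gives $\Lambda(r)\sim(\log p)/p$, and hence the asymptotic upper bound.

For the lower bound, it suffices to consider admissible pairs with $\rho\le p$. Constant $Z$ in (2) gives
$$\lambda\le\Lambda(\rho)\le\Big(\frac{\log p}{p-1}\Big)^{1/q}\sim\frac{\log p}p.$$
Now let $Z=(x,x^*)$ equal $(-1,-p)$ with probability $1/p$, and $(1,0)$ otherwise. Then $\operatorname{cov}Z=2-2/p$ and $\mathbb E\gamma_p(Z)\to1$, so (2) gives $\rho\lambda\ge2-o(1)$. The strict inequality for $p\ne2$ follows from Theorem 8.

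**Example 10** The function $\gamma:=(1+|u|^2)^{3/4}-1+|v|^2$ is a kernel, since it is convex and superlinear and satisfies $-c\le\gamma\le\gamma_2\le\gamma^\dagger$. It violates (4) for every $\mu$. Hence $\nu(\gamma)=+\infty$.

## 4 Main result

An *affine instance* is an operator $T(x)=Qx+x_0^*+N_K(x)$ on $\mathbb R^{dn}$. Here $Q$ is a rational matrix with $\langle x,Qx\rangle\ge0$ for all $x$, the vector $x_0^*$ is rational, and $N_K$ is the normal cone operator of a nonempty polyhedron given by rational inequalities. Such an operator is maximal monotone.

For rationals $0<a<b$, let $\mathrm{Gap}(a,b)$ be the problem of distinguishing
$$D_{g_n}(T)\le an\qquad\text{from}\qquad D_{g_n}(T)\ge bn.$$
If $b>\rho a$, then any estimate $R$ with $G_{T,g_n}(0)\le R\le\rho\,G_{T,g_n}(0)$ solves this problem.

We call a kernel *efficient* if it has polynomial growth and can be evaluated at rational points, to accuracy $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. The kernels $\gamma_p$ with rational $p$ are efficient.

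**Theorem 11** *Let $\gamma$ be a kernel.*

*(i) If $\gamma$ is efficient and $b/a>\nu(\gamma)$, then $\mathrm{Gap}(a,b)$ is solvable in polynomial time on affine instances.*

*For each $0<\rho<\nu(\gamma)$ there are rationals $0<a<b$, with $b/a>\rho$, for which the following hold.*

*(ii) $\mathrm{Gap}(a,b)$ is NP-hard on affine instances, even when $K$ is a cone and $Q$ has rank at most two.*

*(iii) There is $\kappa>0$ such that, for infinitely many $n$, every randomized algorithm that accesses $T$ only by evaluating resolvents $(\mathrm{Id}+\tau T)^{-1}$, $\tau>0$, and solves $\mathrm{Gap}(a,b)$ with probability at least $2/3$ for all maximal monotone $T$ on $\mathbb R^{dn}$, needs at least $e^{\kappa n}$ evaluations in the worst case.*

**Proof of (i).** Choose an admissible pair $(\lambda,\rho)$ and a rational $\eta>0$ with $\rho(a+3\eta)+\eta/\lambda<b$. A representative of $T$ is
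$$h(x,x^*):=\langle x,Qx+x_0^*\rangle+\iota_K(x)+\iota_K^*(x^*-Qx-x_0^*),$$
where $\iota_K$ is the indicator function of $K$. By linear programming duality, $\iota_K^*$ is the value of an explicit linear minimization problem.

By superlinearity, $\{\gamma\le an\}$ lies in a cube of side $O(n)$. On that cube, $\gamma$ and $c$ have Lipschitz constants polynomial in $n$. Since $d$ is fixed, the cube has a rational grid $\Gamma$ with polynomially many points such that $\gamma$ and $c$ oscillate by at most $\eta$ on each cell. Compute rational values $\tilde\gamma$ on $\Gamma$ with $|\tilde\gamma-\gamma|\le\eta$.

Over the distributions of random vectors $Z_1,\dots,Z_n$ in $\Gamma$, minimize
$$h(\mathbb EZ_1,\dots,\mathbb EZ_n)-\sum_i\mathbb Ec(Z_i)\quad\text{subject to}\quad\sum_i\mathbb E\tilde\gamma(Z_i)\le(a+2\eta)n.$$
This is a convex quadratic program of polynomial size. Hence we can decide in polynomial time whether it has a feasible point of value at most $\eta n$ [10].

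If $D_{g_n}(T)\le an$, take a point $t\in\operatorname{gph}T$ attaining the infimum. Write each $t_i$ as an average of the vertices of its cell. This gives such a feasible point.

Conversely, given such a point, put $z_i:=\mathbb EZ_i$. Then $h(z)-c(z)\le\sum_i\operatorname{cov}Z_i+\eta n$. By (1) and (2),
$$D_{g_n}(T)\le\rho\sum_i\mathbb E\gamma(Z_i)+\frac{\eta n}\lambda<bn.\qquad■$$

The lower bounds rest on a dual description of $\nu(\gamma)$.

**Lemma 12** *Let $0<\rho<\nu(\gamma)$. There are an integer $m$, a rational point $w\in W^m$, and a random vector $Z$ with rational values in $W^m$, defined on a finite set $\Omega$ with the uniform probability, such that $P:=-c(w)>0$, $C:=\operatorname{cov}Z>0$ and*
$$2\sqrt{PC}-[\mathbb EZ,w]-g_m^\dagger(w)>\rho\,\mathbb Eg_m(Z).\tag{6}$$

**Proof.** With each $w\in W$ and each random vector $Z$ in $W$, associate the triple
$$\big(-c(w),\ \operatorname{cov}Z,\ -[\mathbb EZ,w]-\gamma^\dagger(w)-\rho\mathbb E\gamma(Z)\big).$$
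Let $\mathcal K$ be the convex cone generated by these triples. Let $\mathcal O$ be the open convex cone of triples $(P,C,L)$ with $P,C>0$ and $L>-2\sqrt{PC}$.

Suppose that $\mathcal K\cap\mathcal O=\emptyset$. Then some nonzero linear form $\lambda P+\mu C+\tau L$ is nonpositive on $\mathcal K$ and nonnegative on $\mathcal O$. The second property gives $\lambda,\mu,\tau\ge0$ and $\lambda\mu\ge\tau^2$. Some generator of $\mathcal K$ has $P,C>0$, so $\tau\ne0$, and we normalize $\tau=1$. Taking the supremum over $w$ gives
$$\gamma^{(\lambda)}(\mathbb EZ)+\mu\operatorname{cov}Z\le\rho\,\mathbb E\gamma(Z),\qquad\text{with }\lambda>0,\ \mu\ge1/\lambda.$$
This implies (2) when $\operatorname{cov}Z\ge0$. When $\operatorname{cov}Z<0$, (2) follows from the case of constant $Z$ and Jensen's inequality. So $(\lambda,\rho)$ is admissible, a contradiction.

Hence a positive combination of finitely many generators lies in $\mathcal O$. As $\mathcal O$ is an open cone, the coefficients can be taken to be integers. List the corresponding pairs with multiplicities, as $(w_j,Z_j)$ for $j=1,\dots,m$, with the $Z_j$ independent. All three entries are additive, so $w=(w_j)$ and $Z=(Z_j)$ satisfy the required strict inequalities. By continuity, all values and probabilities can be made rational. Then $Z$ can be realized on a finite uniform space. ■

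**Construction for (ii) and (iii).** Fix the data of Lemma 12, and put $g:=g_m$ and $N:=dm$. Write
$$w=(f,f^*),\qquad\mathbb EZ=(\bar x,\bar x^*),\qquad Z=(\bar x+Y,\bar x^*+Y^*).$$
Thus $Y$ and $Y^*$ have mean zero, and $\mathbb E\langle Y,Y^*\rangle=C$. By (6), there are positive rationals $\theta\le\sqrt{PC}$, $\delta$, $\alpha$ and $\beta$ with
$$\mathbb Eg(Z)\le\alpha,\qquad\rho\alpha<\beta\le2\theta(1-\delta)-[\mathbb EZ,w]-g^\dagger(w).$$
Set $a:=\alpha/m$ and $b:=\beta/m$. For $(t,s)\in\mathbb R^N\times\mathbb R$, define
$$A(t,s):=\bar x^*+\frac{\langle t-\bar x,f^*\rangle+2\theta(1-s)}{P}\,f^*.$$
Clearly $A(\bar x,1)=\bar x^*$. For increments $(\Delta t,\Delta s)$, with $r:=\langle\Delta t,f^*\rangle$, we have
$$\langle\Delta t,\Delta A\rangle+C(\Delta s)^2=\frac{r^2-2\theta r\Delta s+PC(\Delta s)^2}P\ge0.\tag{7}$$
Moreover, $\langle f,f^*\rangle=-P$ gives $-[(t,A(t,s))-\mathbb EZ,w]=2\theta(1-s)$. Since $g\ge-[\cdot,w]-g^\dagger(w)$,
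$$g(t,A(t,s))\ge\beta\qquad\text{whenever }s\le\delta.\tag{8}$$

Our operators will act on $(\mathbb R^N)^I$ for a finite set $I$, so that $n=m|I|$. We regard the elements of this space as random vectors on $I$ with the uniform probability, and identify $\mathbb R^N$ with the constants. Put $(x|y):=\mathbb E\langle x,y\rangle$ and $\|x\|:=(x|x)^{1/2}$. This scalar product is proportional to the standard one, so it defines the same monotone operators and normal cones. Also $g_n(x,x^*)=|I|\,\mathbb Eg(x,x^*)$. The two cases of $\mathrm{Gap}(a,b)$ therefore read
$$\inf_{\operatorname{gph}T}\mathbb Eg\le\alpha\qquad\text{and}\qquad\inf_{\operatorname{gph}T}\mathbb Eg\ge\beta.$$

Let $B:=\max_\Omega\max\{|Y|,2|Y^*|/C\}$. There is $\varepsilon>0$, independent of $I$ and with $\varepsilon^2\mathbb E|Y|^2\le1$, such that
$$\mathbb Eg(x,x^*)<\beta,\quad\max_I|y|\le B,\quad\|y\|\le\varepsilon\quad\Longrightarrow\quad(y|x)\le\delta,\quad(y|x^*)\le C\delta.\tag{9}$$
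Indeed, by superlinearity, for each $R>0$ there is $c_R$ such that $|x|$ and $|x^*|$ are pointwise at most $g(x,x^*)/R+c_R$. Both scalar products are then at most $B\beta/R+c_R\varepsilon$. Choose $R$ large, and then $\varepsilon$ small.

All these data depend only on $\gamma$ and $\rho$.

**Proof of (ii).** Take a projection game from Theorem 3 with $\eta:=\varepsilon^2/\mathbb E|Y|^2$. Let $I:=\mathcal E\times\{1,2\}\times\Omega^\Sigma$.

Let $\Xi$ be the cone of nonnegative arrays $(\xi_{v,r})$, indexed by vertices and labels, such that $s(\xi):=\sum_r\xi_{v,r}$ does not depend on $v$ and
$$\xi_{v_2(e),r'}=\sum_{r:\,\pi_e(r)=r'}\xi_{v_1(e),r}\qquad(e\in\mathcal E,\ r'\in\Sigma).$$
Define
$$y_\xi(e,j,\omega):=\sum_{r\in\Sigma}\xi_{v_j(e),r}Y(\omega_r),\qquad\ell(e,j,\omega):=\frac1C\sum_{r\in\Sigma}Y^*(\omega_r),$$
and let $K:=\{t+y_\xi:t\in\mathbb R^N,\ \xi\in\Xi\}$. The vectors $y_\xi$ and $\ell$ have mean zero. For $x=t+y_\xi$, the independence of the $\omega_r$ gives
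$$t=\mathbb Ex,\qquad\xi_{v_j(e),r}=\frac1C\,\mathbb E_\omega\langle x(e,j,\omega),Y^*(\omega_r)\rangle,\qquad s(\xi)=(x|\ell).$$
Thus $t$ and $\xi$ are explicit linear functions of $x$, and a system of rational inequalities for the cone $K$ can be written down in polynomial time. Put
$$T(x):=A\big(\mathbb Ex,(x|\ell)\big)+C(x|\ell)\,\ell+N_K(x).$$
By (7), this is an affine instance. The range of its linear part lies in the span of $f^*$ and $\ell$.

*Suppose that a labeling $\varphi$ satisfies all edges.* Its indicator array $\xi$ belongs to $\Xi$, and $s(\xi)=1$. Put
$$x:=\bar x+y_\xi,\qquad x^*(e,j,\omega):=\bar x^*+Y^*(\omega_{\varphi(v_j(e))}).$$
For every $x'=t'+y_{\xi'}\in K$,
$$(x'\,|\,x^*-\bar x^*-C\ell)=C\,\mathbb E_{e,j}\,\xi'_{v_j(e),\varphi(v_j(e))}-Cs(\xi')\le0,$$
with equality for $x'=x$. Hence $x^*-\bar x^*-C\ell\in N_K(x)$, that is, $x^*\in T(x)$. The pair $(x,x^*)$ has the distribution of $Z$, so $\mathbb Eg(x,x^*)\le\alpha$.

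*Suppose that no labeling satisfies more than a fraction $\eta$ of the edges.* Let $\xi\in\Xi$ have $s(\xi)=1$, and label the vertices independently according to the distributions $\xi_{v,\cdot}$. An edge $e$ is satisfied with probability
$$\sum_r\xi_{v_2(e),r}^2\ \ge\ \sum_r\xi_{v_1(e),r}^2.$$
Averaging over the edges, we obtain
$$\|y_\xi\|^2=\mathbb E|Y|^2\cdot\mathbb E_{e,j}\sum_r\xi_{v_j(e),r}^2\le\varepsilon^2,\qquad\max_I|y_\xi|\le B.\tag{10}$$

Now assume that $x^*\in T(x)$ and $\mathbb Eg(x,x^*)<\beta$. Write $x=t+y_\xi$ and $s:=s(\xi)\ge0$. Since $K$ is a cone containing the constants, every element of $N_K(x)$ is orthogonal to $x$ and to the constants. Consequently,
$$\mathbb Ex^*=A(t,s),\qquad(y_\xi|x^*)=Cs^2.$$
If $s>0$, then (9) and (10) give $Cs=(y_{\xi/s}|x^*)\le C\delta$. So $s\le\delta$ in every case. Jensen's inequality and (8) now give $\mathbb Eg(x,x^*)\ge g(t,A(t,s))\ge\beta$, a contradiction. ■

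**Proof of (iii).** Let $|I|$ be a large multiple of $|\Omega|$. For a finite nonnegative sublinear function $\sigma$ on $(\mathbb R^N)^I$ that is invariant under addition of constants, put
$$T_\sigma(x):=A(\mathbb Ex,\sigma(x))+C\sigma(x)\,\partial\sigma(x),$$
with the subdifferential taken for $(\cdot|\cdot)$. Every $\zeta\in\partial\sigma(x)$ has mean zero and satisfies $(x|\zeta)=\sigma(x)$ and $(\cdot|\zeta)\le\sigma$. Hence, for $\zeta'\in\partial\sigma(x')$,
$$\big(x-x'\,\big|\,\sigma(x)\zeta-\sigma(x')\zeta'\big)\ge(\sigma(x)-\sigma(x'))^2.$$
By (7), $T_\sigma$ is monotone. It is maximal, because it is upper semicontinuous and has nonempty compact convex values everywhere.

First take
$$\sigma_0(x):=\max\{(x|y-\mathbb Ey):\ \max_I|y|\le B/2,\ \|y\|\le\varepsilon\}.$$
If $x^*\in T_{\sigma_0}(x)$ and $\mathbb Eg(x,x^*)<\beta$, then $\sigma_0(x)\le\delta$ by (9). Jensen's inequality and (8) give a contradiction, as before. So $D_{g_n}(T_{\sigma_0})\ge bn$.

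Call $\omega\in\Omega^I$ *balanced* if it takes every value equally often. For balanced $\omega$, put
$$\ell_\omega:=(Y^*\circ\omega)/C,\qquad\sigma_\omega:=\max\{\sigma_0,(\cdot|\ell_\omega)\}.$$
At $x=\bar x+Y\circ\omega$ we have $\sigma_0(x)\le\varepsilon\|Y\circ\omega\|\le1=(x|\ell_\omega)$. Thus $\sigma_\omega(x)=1$ and $\ell_\omega\in\partial\sigma_\omega(x)$. It follows that $Z\circ\omega\in\operatorname{gph}T_{\sigma_\omega}$, so $D_{g_n}(T_{\sigma_\omega})\le an$.

We next show that a single query is very unlikely to detect $\omega$. Fix $x$. By the formula for the support function of an intersection, there is a decomposition $x-\mathbb Ex=x'+x''$ with
$$\sigma_0(x)=\tfrac B2\,\mathbb E|x'|+\varepsilon\|x''\|.$$
Since $|\ell_\omega|\le B/2$, the inequality $\sigma_\omega(x)>\sigma_0(x)$ implies $(x''|\ell_\omega)>\varepsilon\|x''\|$. For $\omega$ uniform in $\Omega^I$, Hoeffding's inequality bounds the probability of the latter event by $\exp(-2\varepsilon^2|I|/B^2)$. Such an $\omega$ is balanced with probability at least $(|I|+1)^{-|\Omega|}$. So, for uniformly random balanced $\omega$,
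$$\mathbb P\big(\sigma_\omega(x)\ne\sigma_0(x)\big)\le\chi:=(|I|+1)^{|\Omega|}\exp(-2\varepsilon^2|I|/B^2).$$

If $\sigma_\omega(x)=\sigma_0(x)$, then $\partial\sigma_0(x)\subset\partial\sigma_\omega(x)$, and so $T_{\sigma_0}(x)\subset T_{\sigma_\omega}(x)$. A resolvent query answered by $x$ for $T_{\sigma_0}$ then has the same answer for $T_{\sigma_\omega}$.

Fix the random choices of an algorithm making at most $J$ queries, and run it on $T_{\sigma_0}$. Except with probability at most $J\chi$ over $\omega$, its run on $T_{\sigma_\omega}$ is identical. Averaging over the random choices, success with probability $2/3$ in both cases requires $J\chi\ge1/3$. Since $\chi$ is exponentially small in $n=m|I|$, the claim follows. ■

Combining Theorems 8 and 11 gives the announced comparison.

**Corollary 13** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\gamma$ be a kernel. No polynomial-time algorithm estimates $G_{T,g_n}(0)$ on all affine instances within a factor smaller than $2$. The factor $2$ is achievable in polynomial time for $\gamma_2$. It is not achievable for any kernel other than those of the form $\gamma_2\circ U$, with $U$ a linear automorphism preserving $c$.*

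**Proof.** The negative statements follow from Theorem 8 and Theorem 11(ii). For $\gamma_2$, use Example 7 and the representative from the proof of Theorem 11(i). The program in Corollary 6 is then a convex quadratic program, which can be solved exactly in polynomial time [10]. ■
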